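# A first passage problem for multi-compartment Gauss–Markov processes: sharp lower bounds for integral equations with a simulated kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benedetto, Sacerdote and Zucca compute the first passage time density of one component of a bivariate diffusion from a Volterra equation whose kernel is estimated by simulation. We determine the limits of this method for autonomous linear cascades of $n\ge3$ components, with noise on the last component and a constant boundary on the first. We consider algorithms that use $M$ exact samples and must work for every hitting law, near the true one, that solves the equation and has a $C^\beta$ time marginal. Their optimal error has order $M^{-\beta/(2\beta+\gamma)}$, with $\gamma=(2n-7)^+/(2n-3)$. Thus the rate $M^{-1/2}$ holds for three components and is lost for four. For $n\geq4$, the equation that counts upcrossings lowers $\gamma$ to $(2n-15)^+/(2n-5)$ and keeps the rate $M^{-1/2}$ up to seven components. No fixed finite second kind system of weighted crossing equations has a better rate. We also prove lower bounds on the unperturbed process, including one for the original algorithm.

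## 1. Introduction

The first passage time (FPT) of one component of a diffusion describes the firing of a neuron with several compartments [11] and the failure of a randomly excited structure [13]. Its density is rarely explicit, and Volterra equations have been used to compute it since Fortet [8]; see [5] for a recent account. For a vector process the kernel of the equation involves the unknown state at the crossing. Benedetto, Sacerdote and Zucca [2] estimate this kernel by simulation. Their bivariate experiments need far fewer paths than a histogram does, and they propose extending the method to more components. The method was later applied to the inverse FPT problem [3].

From $M$ observations alone, a $C^\beta$ density can be estimated with error of order $M^{-\beta/(2\beta+1)}$ [17]. Writing the density as an expectation can give $M^{-1/2}$. Ichiba and Kardaras [10] achieved this for FPTs of one dimensional diffusions, and [12] develops the general principle. We know of no error analysis of the method of [2] for more than two components.

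We ask how much the integral equation can add to the samples. For a linear cascade of $n$ components, driven at one end and observed at the other, the answer depends on the exponents

$$\gamma_n=\frac{(2n-7)^+}{2n-3}\quad(n\ge3),\qquad \gamma_n^*=\frac{(2n-15)^+}{2n-5}\quad(n\ge4).\tag{1}$$

With the equation of [2], the optimal error has order $M^{-\beta/(2\beta+\gamma_n)}$. With the classical upcrossing equation [16, 14], it has order $M^{-\beta/(2\beta+\gamma_n^*)}$. The second rate is the best possible among all fixed regular systems, as defined in Section 3. The obstruction comes from paths that graze the boundary and cross it two or three times in quick succession.

These are minimax statements, over hitting laws near the true one that solve the same equations. They do not restrict methods that use further information on the process, such as conditional simulation in Durbin's formula [7, 15]. Two further lower bounds, Theorems 4 and 5, concern the true process alone.

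Section 2 introduces the processes and their hitting law. Section 3 presents the equations and finds which moments of their kernels are finite. Section 4 bounds the error of the algorithm of [2] from below. Section 5 proves the optimal rates. Section 6 gives examples and compares the rates with plain simulation.

## 2. Notations and Mathematical Background

A *cascade* is a solution in $\mathbb R^n$ of

$$d\mathbf X(t)=(\mathbf A\mathbf X(t)+\boldsymbol\mu)\,dt+\sigma\mathbf e_n\,dB(t),\qquad \mathbf X(0)=\mathbf 0,\tag{2}$$

where $B$ is a scalar Brownian motion, $\sigma>0$, $A_{i,i+1}\neq0$, and $A_{ij}=0$ for $j>i+1$. Except in Remark 1, we assume $n\ge3$. For $S>0$ let

$$Y=X_1-S,\qquad T=\inf\{t\geq0:Y(t)\ge0\}.$$

We fix a horizon $\tau$, a compact interval $J\subset(0,\tau)$ of positive length, and an integer $\beta\ge1$. Positive constants $c,C$ may change from line to line. They depend only on the fixed data, including the equations under consideration.

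The vector $\mathbf Y=(Y,Y',\dots,Y^{(n-1)})$ is an invertible affine function of $\mathbf X$, and we use it as the state. It satisfies

$$dY^{(n-1)}=(\text{an affine function of }\mathbf Y)\,dt+\sigma_0\,dB,\qquad\sigma_0\ne0 .$$

Hence it has a nondegenerate Gaussian transition density $f_s(x,y)$. We write states as $z=(z_0,\dots,z_{n-1})$ and put

$$y^0=\mathbf Y(0),\qquad Z=\mathbf Y(T),\qquad\Gamma=\{z_0=0\},\qquad\Gamma^\pm=\{z\in\Gamma:\pm z_1>0\}.$$

Starting from $z$, we have

$$Y(s)=m(s,z)+\int_0^s\kappa(s-t)\,dB(t).$$

The mean $m$ is entire in $s$ and affine in $z$, with $\partial_s^im(0,z)=z_i$ for $i<n$. The function $\kappa$ is entire and $\kappa(s)\sim\sigma_0s^{n-1}/(n-1)!$ at $0$. Let $q(s)$ be the standard deviation of $Y(s)$ and let $u=m/q$. Primes denote time derivatives. On $(0,\tau]$,

$$q(s)\asymp s^{n-1/2},\qquad 0\le q'(s)\le Cq/s,\qquad \operatorname{Var}Y'(s)\le Cq^2/s^2 .$$

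We use Rice's formula with marks. For every starting point $x$ and every measurable $\Psi\ge0$,

$$\mathbb E_x\sum_{0<t\le\tau,\;Y(t)=0}\Psi(t,\mathbf Y)=\int_0^\tau\!\!\int_\Gamma\mathbb E_x[\Psi(t,\mathbf Y)\mid\mathbf Y(t)=z]\,|z_1|f_t(x,z)\,dz\,dt.\tag{3}$$

For bounded continuous $\Psi$ and compact time intervals away from $0$, this is [1, Theorem 6.4]. The general case follows because both sides define measures.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The intensities of upcrossings and downcrossings are

$$\nu^\pm(s,z)=\int_{\Gamma^\pm}|y_1|f_s(z,y)\,dy=\frac{\phi(u)}{q}\,\mathbb E_z[Y'(s)^\pm\mid Y(s)=0].$$

Given $Y(s)=0$, the variable $Y'(s)$ is Gaussian, with mean $m'-q'u=qu'$ and standard deviation at most $Cq/s$. Therefore

$$\nu^+-\nu^-=\partial_s\Phi(u),\qquad \phi(u)(u')^\pm\le\nu^\pm\le\phi(u)\big((u')^\pm+C/s\big).\tag{4}$$

We set $\nu=\nu^++\nu^-$.

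By (3), the pair $(T,Z)$ has on $(0,\tau]\times\Gamma^+$ the density

$$g_c(\vartheta,z)=z_1f_\vartheta(y^0,z)\,\mathbb P\big(Y<0\text{ on }[0,\vartheta)\mid\mathbf Y(\vartheta)=z\big).\tag{5}$$

This is a form of Durbin's formula [7, 15]. The law of $Z$ given $T=\vartheta$ always means $g_c(\vartheta,\cdot)$, normalized.

**Lemma 1.**

(i) *There is $c_0>0$ such that $g_c(\vartheta,z)\le Cz_1e^{-c_0|z|^2}$.*

(ii) *Let $1\le k\le n-1$ and $\vartheta_0>0$. Let $\Lambda\subset\Gamma$ be a compact set on which $(-1)^{i-1}z_i\ge0$ for $1\le i<k$ and $(-1)^{k-1}z_k>0$. Then $g_c(\vartheta,z)\ge cz_1$ on $[\vartheta_0,\tau]\times(\Lambda\cap\Gamma^+)$.*

(iii) *$T$ has a density $g\in C^\infty(0,\infty)$.*

*Proof.* (i) The covariance matrix of $\mathbf Y(\vartheta)$ has norm at most $C\vartheta$. Its determinant is analytic and positive for $\vartheta>0$, so it is bounded below by a multiple of a power of $\vartheta$. For small $\vartheta$ the mean is at distance at least $S/2$ from $\Gamma$. Hence $f_\vartheta(y^0,z)\le Ce^{-c_0|z|^2}$ on $(0,\tau]\times\Gamma$.

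(ii) Rescale the bridge in (5) to the time interval $[0,1]$. Let $O$ be the set of continuous paths $x$ such that, for some $t_*<1$,

$$x_0<0\text{ on }[0,t_*],\qquad(-1)^{k-1}x_k>0\text{ on }[t_*,1].$$

This set is open. On $O$ the bridge has no zero before $\vartheta$, because Taylor's formula gives, for $0<s\le(1-t_*)\vartheta$ and some $\xi\in[\vartheta-s,\vartheta]$,

$$Y(\vartheta-s)=\sum_{i=1}^{k-1}z_i\frac{(-s)^i}{i!}+Y^{(k)}(\xi)\frac{(-s)^k}{k!}<0.$$

By Gaussian regression the bridge law is weakly continuous in $(\vartheta,z)$. The probability of $O$ is thus lower semicontinuous, and by compactness it suffices to show that it is positive at each point.

The polynomial $\sum_iz_i(t-\vartheta)^i/i!$ is negative just before $\vartheta$. So there is a smooth function, negative on $[0,\vartheta)$, whose vector of derivatives equals $y^0$ at $0$ and $z$ at $\vartheta$. This vector solves the state equation with $B$ replaced by a smooth function, and hence lies in the support of $\mathbf Y$. The regression map is continuous and fixes paths ending at $z$. The path therefore lies in the support of the bridge, and after rescaling it belongs to $O$.

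(iii) Put $U(t,x)=\mathbb P_x(T\le t)$. Locally uniformly in $\{x_0<0\}$,

$$|U(t+\varepsilon,x)-\mathbb E_xU(t,\mathbf Y(\varepsilon))|\le\mathbb P_x(T\le\varepsilon)=o(\varepsilon).$$

The expectation is continuous in $(t,x)$ for $t>0$, since $T$ has no atoms in $(0,\infty)$. So $U$ is continuous on $\{t>0,\ x_0<0\}$. Integrating against a test function and dividing by $\varepsilon$ shows that $U$ solves the backward equation there as a distribution. The cascade satisfies the parabolic bracket condition, under which such solutions are smooth [9]. ∎

The case $k=1$ of (ii) shows that $g$ and $\int g_c(\cdot,z)\,dz$ are bounded below on $[\vartheta_0,\tau]$. Applied with a larger horizon, it gives $\mathbb P(T>\tau)>0$.

## 3. Integral Equations for the FPT Distribution

Let $w$ be a bounded measurable function on $\Gamma$. Let $v$ be a bounded measurable function on $\mathbb R^n$ that vanishes on $\{z_0\le0\}$. Define

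$$r(s,x)=\int_\Gamma w(y)|y_1|f_s(x,y)\,dy+\mathbb E_xv(\mathbf Y(s)),\qquad0<s\le\tau,$$

and $r=0$ for other $s$. Then $|r|\le C(1+\nu)$. Separating the first zero in (3) and using the strong Markov property gives, for almost every $t\le\tau$,

$$r(t,y^0)=\int_{\Gamma^+}w(z)g_c(t,z)\,dz+\int_0^t\!\!\int_{\Gamma^+}r(t-\vartheta,z)g_c(\vartheta,z)\,dz\,d\vartheta.\tag{6}$$

We call (6) a *weighted crossing equation*. Two choices matter most.

- The *BSZ equation* has $w=\operatorname{sgn}z_1$ and $v=0$, so that $r=\partial_s\Phi(u)$. Since $\Phi(u(0+,z))=1$ on $\Gamma^+$, it is the time derivative of the equation of [2],
$$\mathbb P(X_1(t)\ge S)=\int_0^tg(\vartheta)\,\mathbb E\big[\Phi(u(t-\vartheta,Z))\mid T=\vartheta\big]\,d\vartheta.\tag{7}$$
- The *upcrossing equation* has $w=\mathbf 1_{\Gamma^+}$ and $v=0$, so that $r=\nu^+$. Equations of this form go back to Siegert [16] and to Rice and Beer [14].

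A finite system with weights $(w_i,v_i)$ is *regular* if the restrictions of the $w_i$ to $\Gamma^+$ are linearly independent modulo null sets. This means that the system is of the second kind: no nontrivial combination cancels the first term on the right of (6). It corresponds to the requirement in [2] that the kernel not vanish on the diagonal.

Two pairs of exponents will be used throughout:

$$\begin{aligned}k=2:&\quad a=2,\quad b=n-\tfrac32\qquad(n\ge3),\\ k=3:&\quad a=5,\quad b=n-\tfrac52\qquad(n\ge4).\end{aligned}\tag{8}$$

Lemma 3 explains them. A set of first passages of probability about $\ell^a$ begins a group of $k$ crossings lasting about $\ell$, and the state $Z$ predicts the last crossing to within $\ell^b$. Note that $a\neq b$ and $b\geq3/2$. Also, $(1-a/b)^+$ equals $\gamma_n$ for $k=2$ and $\gamma_n^*$ for $k=3$.

Let $\omega(dz)=z_1e^{-c_0|z|^2}dz$ on $\Gamma^+$.

**Lemma 2.** *For $z\in\Gamma^+$ and every interval $I\subset(0,\tau]$,*

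$$\int_I\nu(s,z)\,ds\le C+C\int_I\phi(u(s,z))\,\frac{ds}s.\tag{9}$$

*Let $r$ be the BSZ kernel if $k=2$ and the upcrossing kernel if $k=3$. Then for each $p\ge1$,*

$$\int|r(s,z)|^p\,\omega(dz)\le Cs^{a-1-b(p-1)},\qquad0<s\le\tau.\tag{10}$$

*Proof.* The sign of $u'$ is that of $2m'q^2-m(q^2)'$. As $z$ varies, this function stays in one finite dimensional space of entire functions. The nonzero elements of such a space have a uniformly bounded number of zeros in $[0,\tau]$, by compactness of the unit sphere and Hurwitz's theorem. So the total variation of $\Phi(u)$ is bounded uniformly in $z$, and (4) gives (9).

For $s$ bounded away from $0$ we have $\nu\le C(1+|z|)$. It therefore suffices to prove (10) for small $s$. Put $H=1+|z|+|u|$.

Let $k=2$. We have

$$m=z_1s+O(s^2(1+|z|)),\qquad m'=z_1+O(s(1+|z|)),\qquad q\le Cs^2 .$$

These give $z_1\le CsH$ and $|qu'|\le CsH$. By (4),

$$\nu\le C\phi(u)H\,s/q.\tag{11}$$

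Consequently

$$z_1e^{-c_0|z|^2}\nu^p\le Cs(s/q)^pe^{-u^2/4-c_0|z|^2/2}.$$

The function $u$ is affine in $z_1$, with slope at least $cs/q$. Integrating first in $z_1$ gives the bound $Cs(s/q)^{p-1}$, which is (10).

Let $k=3$, so that $q\le Cs^3$. The leading terms in $z_2$ cancel in

$$m'-2m/s=-z_1+O(s^2(1+|z|)).$$

Hence $qu'=-z_1+O(s^2H)$. With $\mathcal N$ a standard normal variable,

$$\nu^+\le\frac{\phi(u)}q\,\mathbb E\big(Cs^2(H+|\mathcal N|)-z_1\big)^+\le C\phi(u)H^4\,\frac{s^2}q\Big(1+\frac{z_1}{s^2}\Big)^{-3}.$$

The last step uses $(y-x)^+\le(1+y)^4(1+x)^{-3}$ for $x,y\ge0$. Raise this to the power $p$ and absorb the powers of $H$ in the Gaussian factors. Now $u$ is affine in $z_2$, with slope at least $cs^2/q$, so integration in $z_2$ gives a factor $Cq/s^2$. Integration in $z_1$ then gives at most

$$\int_0^\infty z_1(1+z_1/s^2)^{-3}dz_1=s^4/2.$$

The result is $Cs^4(s^2/q)^{p-1}$, which is (10). ∎

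**Lemma 3.** *If $k=2$, let $r$ be the BSZ kernel. If $k=3$, let $r$ be the kernel of any equation (6) with $w=1$ on $\Gamma^+$. There is a set $\Lambda$ as in Lemma 1(ii), and for all small $\ell$ a set $E_\ell\subset\Lambda\cap\Gamma^+$, such that:*

(i) $\int_{E_\ell}z_1\,dz\asymp\ell^a$;

(ii) *$\int_0^\tau\nu(s,z)\,ds\le C$ for $z\in E_\ell$;*

(iii) *for each $z\in E_\ell$ there is an interval $I_z\subset[\ell/2,2\ell]$ of length $\ell^b$ on which $(-1)^{k-1}r(s,z)\ge c\ell^{-b}$.*

*Proof.* Let $P(x)=x(1-x)$ if $k=2$, and $P(x)=x(1-x)(1-2x)$ if $k=3$. For a small fixed $\eta>0$, let $E_\ell$ be the set of $z\in\Gamma$ with

$$|\ell^{i-k}z_i-P^{(i)}(0)|\le\eta\quad(1\le i\le k),\qquad|z_i|\le1\quad(i>k).$$

The derivatives of $P$ at $0$ are $(1,-2)$ and $(1,-6,12)$ respectively. Their signs alternate, so all the sets $E_\ell$ with $\ell\le1$ lie in one admissible $\Lambda$. The volume of $E_\ell$ has order $\ell^{k(k-1)/2}$, and $z_1\asymp\ell^{k-1}$ on it. This proves (i).

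For $z\in E_\ell$ and $s=\ell x$, Taylor's formula gives

$$\begin{aligned}|\ell^{-k}m(s,z)-P(x)|&\le C(\eta+s)(x+x^k),\\ |\ell^{1-k}m'(s,z)-P'(x)|&\le C(\eta+s)(1+x^{k-1}).\end{aligned}\tag{12}$$

For positive $x$ outside $[1/4,2]$ we have $|P(x)|\ge c(x+x^k)$. Choose $\eta$ and $s_0$ small. Then for $s\le s_0$ outside $[\ell/4,2\ell]$ we get $|m|\ge cs^k$, and so $|u|\ge cs^{-1/2}$. Thus $\int_0^\tau\phi(u)\,ds/s\le C$, and (9) gives (ii).

On $[0.9,1.1]$ the function $(-1)^{k-1}P'$ is positive. By (12), for small $\eta$ and $\ell$,

$$(-1)^{k-1}m'\asymp\ell^{k-1}\quad\text{on }[0.9\ell,1.1\ell],$$

and $m$ has a zero $s_z\in[0.95\ell,1.05\ell]$. Put $I_z=[s_z,s_z+\ell^b]$. Since $k-1+b=n-\frac12$, we have $|u|\le C$ on $I_z$. There

$$(-1)^{k-1}u'=(-1)^{k-1}\Big(\frac{m'}q-\frac{q'}qu\Big)\ge c\ell^{-b}-C\ell^{-1}.$$

By (4), the crossing intensity in the direction $(-1)^{k-1}$ is at least $c\ell^{-b}$ on $I_z$. The opposite intensity is at most $C/\ell$. Since $b>1$ and the weights are bounded, (iii) follows. ∎

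If $w=1$ on $\Gamma^+$, equation (6) reads

$$g(t)=r(t,y^0)-\mathbb EW_t,\qquad W_t=r(t-T,Z)\mathbf 1_{\{T<t\}}.$$

Averaging copies of $W_t$ gives an unbiased estimator of $g(t)$. The next theorem shows when its variance is finite.

**Theorem 4.** *Let $t\in(0,\tau]$ and $p\ge1$.*

(i) *For $n\ge3$ and the BSZ equation, $\mathbb E|W_t|^p<\infty$ if and only if $p<\frac{2n+1}{2n-3}$.*

(ii) *For $n\ge4$ and the upcrossing equation, $\mathbb E|W_t|^p<\infty$ if and only if $p<\frac{2n+5}{2n-5}$. This condition is necessary for every equation (6) with $w=1$ on $\Gamma^+$.*

*In particular, the variance is infinite for $n\ge4$ in (i) and for $n\ge8$ in (ii).*

*Proof.* Both thresholds equal $1+a/b$. Sufficiency follows from Lemma 1(i) and (10). By Lemmas 1(ii) and 3, the event $\{Z\in E_\ell,\ t-T\in I_Z\}$ has probability at least $c\ell^{a+b}$, and $|W_t|\ge c\ell^{-b}$ on it. Hence $\mathbb P(|W_t|>x)\ge cx^{-1-a/b}$ for all large $x$. ∎

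**Remark 1.** For $n=2$, the case of the examples in [2], the variance is finite. Formulas (3)–(6) and Lemma 1(i) remain valid. Put $x=z_1/(|\sigma_0|\sqrt s)$. The vector $(s^{-3/2}Y(s),s^{-1/2}Y'(s))/|\sigma_0|$ has mean $(x,x)+O(\sqrt s(1+x))$, and its covariance tends to

$$\Sigma=\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix}.$$

Since $1/\Sigma_{11}=3$ and $(1,1)\Sigma^{-1}(1,1)^{\top}=4$, for small $s$ we get

$$\nu(s,z)^2\le Cs^{-2}e^{-5x^2/2}\le Cf_s(z,0).$$

The strong Markov property gives $f_t(y^0,y)=\mathbb E[f_{t-T}(Z,y);T<t]$ for almost every $y$ with $y_0>0$. Letting $y\to0$ and using Fatou's lemma, we obtain $\mathbb EW_t^2\le C+Cf_t(y^0,0)$.

## 4. Gauss–Markov cascades: a lower bound for the numerical algorithm

The algorithm of [2] discretizes (7) on the knots $t_j=jh$, where $h=\tau/N$. For each $j$ it draws $M_0$ values from the law of $Z$ given $T=t_j$. We take all draws to be exact and independent.

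For $i>j$, let $\hat K_{ij}$ be the mean of $\Phi(u(t_i-t_j,\cdot))$ over the $j$th sample. Let $\hat K_{ii}=1$, the limit of the kernel on the diagonal. The approximations $\hat g_i$ solve

$$\mathbb P(X_1(t_i)\ge S)=h\sum_{j=1}^i\hat K_{ij}\hat g_j,\qquad i=1,\dots,N.\tag{13}$$

**Theorem 5.** *Let $n\ge4$. For all small $h$ and all $M_0\ge1$,*

$$\mathrm{Err}:=h\sum_{i=1}^N\mathbb E\big(\hat g_i-g(t_i)\big)^2\ \ge\ c\,\frac{h^{4/(2n-3)}}{M_0}.$$

*Hence a root mean square error $O(h)$ requires at least $ch^{-2-\gamma_n}$ draws in total.*

*Proof.* Subtracting consecutive equations in (13) shows that

$$\hat g_i+\sum_{j<i}\hat D_{ij}\hat g_j\quad\text{is deterministic.}\tag{14}$$

Here $\hat D_{ij}$ is the mean over the $j$th sample of

$$D_{ij}(z)=\int_{t_{i-1}-t_j}^{t_i-t_j}r(s,z)\,ds,$$

with $r$ the BSZ kernel. Let $\bar D_{ij}=\mathbb E\hat D_{ij}$. By Lemma 1 and (10), $|\bar D_{ij}|\le Ch$ whenever $t_j\ge\min J$.

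Use Lemma 3 with $k=2$ and $\ell^b=2h$. Let $t_j\in J$. A draw at $t_j$ falls in $E_\ell$ with probability at least $c\ell^2$. When it does, $I_z$ contains a whole grid cell, so $|D_{ij}(z)|\ge c$ for some $i\le N$. Since $\ell^2\asymp h^{4/(2n-3)}$ is of larger order than $h$,

$$\sum_{i>j}\operatorname{Var}\hat D_{ij}\ge\frac{c\ell^2-Ch}{M_0}\ge\frac{c\ell^2}{2M_0}.\tag{15}$$

Let $\mathcal F_j$ be generated by the first $j$ samples, and put

$$e_{ij}=\mathbb E[\hat g_i\mid\mathcal F_j]-\mathbb E[\hat g_i\mid\mathcal F_{j-1}].$$

The variable $\hat g_l$ is $\mathcal F_{l-1}$-measurable, while $\hat D_{il}$ is independent of $\mathcal F_{l-1}$. So (14) gives, for $i>j$,

$$e_{ij}+\sum_{j<l<i}\bar D_{il}e_{lj}=-\hat g_j(\hat D_{ij}-\bar D_{ij}).$$

For $t_j\in J$, the matrix acting on $(e_{ij})_{i>j}$ has operator norm at most $1+CNh\le C$. With (15), this yields

$$\sum_i\mathbb Ee_{ij}^2\ge c\,\frac{\ell^2}{M_0}\,\mathbb E\hat g_j^2 .$$

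Finally, $\operatorname{Var}\hat g_i=\sum_j\mathbb Ee_{ij}^2$ and $\hat g_j^2\ge\frac12g(t_j)^2-(\hat g_j-g(t_j))^2$. Since $g$ is bounded below on $J$, summation over $t_j\in J$ gives

$$\mathrm{Err}\ge c\,\frac{\ell^2}{M_0}\,(c'-\mathrm{Err})$$

with $c'>0$. Rearranging proves the bound. The total number of draws is $M_0\tau/h$, and $4/(2n-3)=1-\gamma_n$. ∎

## 5. Optimal rates over all algorithms

We now allow any way of combining the equations with the samples. Given a regular system $\mathcal E$, let $\mathcal C(\mathcal E)$ be the set of functions $\tilde g_c$ on $(0,\tau]\times\Gamma^+$ with the following properties.

1. $|\tilde g_c-g_c|\le g_c/2$ and $\iint\tilde g_c\le1$. The missing mass is assigned to the outcome $T>\tau$.
2. Every equation of $\mathcal E$ holds with $\tilde g_c$ in place of $g_c$, with the same kernel and the same left side.
3. The time marginal $\tilde g=g+\int(\tilde g_c-g_c)\,dz$ satisfies $\|\tilde g-g\|_{C^\beta}\le1$.

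Each member is the hitting law of a process, obtained by reweighting the paths of (2) by a function of $(T,Z)$. That process need not be Gauss–Markov, but it obeys (2) after time $T$. For the BSZ equation it also has the same probabilities $\mathbb P(X_1(t)\ge S)$ for $t\le\tau$.

An *algorithm* makes $M$ successive requests. Each request is for a fresh draw from $\tilde g_c$, of one of two kinds:

- a copy of $(T,Z)$, censored at $\tau$;
- a copy of $Z$ given $T=\vartheta$, for a chosen $\vartheta\in(0,\tau]$.

Requests may be randomized and may depend on earlier answers. The algorithm then returns a function $\hat g$ on $J$, with no limit on computation. This includes (13), interpolated between the knots. The optimal error is

$$R_M(\mathcal E)=\inf_{\text{algorithms}}\ \sup_{\tilde g_c\in\mathcal C(\mathcal E)}\ \sup_{t\in J}\Big(\mathbb E\,|\hat g(t)-\tilde g(t)|^2\Big)^{1/2}.$$

**Theorem 6.** *For every cascade (2) and every integer $\beta\ge1$, the following hold as $M\to\infty$.*

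(i) *For $n\ge3$ and the BSZ equation, $R_M\asymp M^{-\beta/(2\beta+\gamma_n)}$.*

(ii) *For $n\ge4$ and the upcrossing equation, $R_M\asymp M^{-\beta/(2\beta+\gamma_n^*)}$.*

(iii) *For $n\ge4$ and every fixed regular system $\mathcal E$, $R_M(\mathcal E)\ge cM^{-\beta/(2\beta+\gamma_n^*)}$.*

The lower bounds use the two point method [17]. We perturb the law in the direction of the estimator's own weight, a standard idea in the estimation of linear functionals [4, 6]. The perturbation must then be corrected so that it solves every equation exactly.

*Proof.* Take $k=2$ for (i) and $k=3$ for (ii) and (iii). Put $\gamma=(1-a/b)^+$ and $r_z=r(\cdot,z)$. All convolutions are in time, and $\psi_h=h^{-1}\psi(\cdot/h)$.

**Step 1: the upper bounds.** Let $\psi$ be bounded and supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\beta-1$. From $M$ copies of $(T,Z)$, form

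$$\hat g(t)=(\psi_h*r_{y^0})(t)-\frac1M\sum_{i:\,T_i\le\tau}(\psi_h*r_{Z_i})(t-T_i).\tag{16}$$

For small $h$ and $t\in J$, equation (6) gives $\mathbb E\hat g(t)=(\psi_h*\tilde g)(t)$. By Lemma 1(iii), the bias is $O(h^\beta)$ uniformly over the class. By Lemma 1(i),

$$\operatorname{Var}\hat g(t)\le\frac CM\int\|\psi_h*r_z\|_2^2\,\omega(dz).$$

Split $r_z$ into the pieces $r_z^\ell=r_z\mathbf 1_{(\ell/2,\ell]}$, with $\ell=2^{-j}\tau$ and $j\ge0$. By (9), $\|r_z^\ell\|_1\le C$. Young's inequality then gives

$$\|\psi_h*r_z^\ell\|_2^2\le C\min\big(\|r_z^\ell\|_2^2,\ h^{-1}\|r_z^\ell\|_1\big).$$

Use (10) with $p=2$ and $p=1$, and then Minkowski's inequality:

$$\Big(\int\|\psi_h*r_z\|_2^2\,d\omega\Big)^{1/2}\le C\sum_\ell\big(\ell^a\min(\ell^{-b},h^{-1})\big)^{1/2}\le Ch^{-\gamma/2}.$$

Indeed, for $a>b$ the sum is bounded. For $a<b$ its terms decrease geometrically on both sides of $\ell=h^{1/b}$. The mean square error is thus $O(h^{2\beta}+M^{-1}h^{-\gamma})$. The choice $h=M^{-1/(2\beta+\gamma)}$ gives the upper bounds in (i) and (ii).

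**Step 2: reduction of the system.** If the constant $1$ is not in the span of the $w_i$ on $\Gamma^+$, add the upcrossing equation. The system stays regular, and $R_M$ cannot increase. After taking linear combinations, we may therefore assume $w_1=1$ on $\Gamma^+$. Lemma 3 then applies to the first kernel $r_1$.

The $w_i$ are already linearly independent on some compact set $\Lambda'\subset\Gamma^+$. So there are bounded functions $\chi_j$ supported in $\Lambda'$ with $\int w_i\chi_j=\delta_{ij}$. On $\Lambda'$ we have $u\ge cs/q$ for small $s$, so $\nu$ is bounded there by (11). Hence the kernels

$$\bar r_{ij}(s)=\int r_i(s,z)\chi_j(z)\,dz$$

are bounded.

For a function $\rho$ on $\mathbb R\times\Gamma^+$, define

$$(\mathcal A_i\rho)(t)=\int w_i(z)\rho(t,z)\,dz+\iint r_i(s,z)\rho(t-s,z)\,dz\,ds.$$

These operators commute with translations and convolutions in time.

**Step 3: an exact perturbation.** Let $\delta=\frac14\min J$. Let $\ell$ be small and put $h=\ell^b$. Define

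$$r_z^0=r_1(\cdot,z)\mathbf 1_{(0,\delta]},\qquad\rho^0(\vartheta,z)=z_1\mathbf 1_{E_\ell}(z)\,r_z^0(-\vartheta).$$

By Lemma 3(ii), $\|r_i(\cdot,z)\|_1\le C$ on $E_\ell$ for every $i$. With Lemma 3(i), this gives $\iint|\rho^0|\le C\ell^a$ and $\|\mathcal A_i\rho^0\|_1\le C\ell^a$.

On $[-\delta,2\tau]$, solve the Volterra system

$$\zeta_i+\sum_j\bar r_{ij}*\zeta_j=-\mathcal A_i\rho^0,$$

with $\zeta_i=0$ outside that interval. Its kernel is bounded and does not depend on $\ell$. So the Neumann series converges and gives $\|\zeta_i\|_1\le C\ell^a$.

Now let $\psi$ be a smooth, even probability density supported in $[-\frac14,\frac14]$. Put

$$\rho=h\,\psi_h*\psi_h*\Big(\rho^0+\sum_j\zeta_j\chi_j\Big),\qquad\Delta(t)=\int\rho(t,z)\,dz.$$

By construction, $\mathcal A_i\rho=0$ on $(-\infty,\tau]$ for every $i$, and $\rho$ vanishes for $\vartheta<-2\delta$. Young's inequality gives

$$|\rho|\le Cz_1\mathbf 1_{\Lambda\cup\Lambda'},\qquad\iint|\rho|\le C\ell^ah,\qquad\|\Delta\|_{C^\beta}\le C\ell^ah^{-\beta}.\tag{17}$$

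Since $w_1=1$, the identity $(\mathcal A_1\rho)(0)=0$ reads

$$-\Delta(0)=\iint r_1(s,z)\rho(-s,z)\,dz\,ds=h\int_{E_\ell}z_1\|\psi_h*r_z^0\|_2^2\,dz+O(\ell^ah).$$

The error term collects the contributions of $r_1(\cdot,z)-r_z^0$ for $z\in E_\ell$, and of the $\bar r_{1j}$. All these kernels are bounded uniformly in $\ell$.

By Lemma 3(iii), $|\psi_h*r_z^0|\ge c/h$ on the middle half of $I_z$. Thus $\|\psi_h*r_z^0\|_2^2\ge c/h$, and for small $\ell$,

$$|\Delta(0)|\ge c\ell^a.\tag{18}$$

For $t\in J$ and $\lambda>0$, define on $(0,\tau]\times\Gamma^+$

$$g_c^t(\vartheta,z)=g_c(\vartheta,z)+\lambda\rho(\vartheta-t,z).$$

The added term vanishes for $\vartheta<2\delta$. Lemma 1(ii) and (17) therefore give $|\rho(\vartheta-t,z)|\le Cg_c(\vartheta,z)$. Since also $\mathbb P(T>\tau)>0$, we have $g_c^t\in\mathcal C(\mathcal E)$ provided

$$\lambda\le c_1\quad\text{and}\quad\lambda\ell^ah^{-\beta}\le c_1,\tag{19}$$

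for a small constant $c_1$. By (18), the time marginal of $g_c^t$ differs from $g$ at the point $t$ by at least $c\lambda\ell^a$.

**Step 4: the samples cannot detect the perturbation.** Suppose that a law $\mathsf Q$ has density proportional to $1+\xi$ with respect to $\mathsf P$, where $|\xi|\le\frac12$. Then the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\log(1+\mathbb E_{\mathsf P}\xi)-\mathbb E_{\mathsf P}\log(1+\xi)\le\mathbb E_{\mathsf P}\xi^2 .$$

We apply this to one answer under $g_c$ and under $g_c^t$. For a copy of $(T,Z)$ the divergence is at most $C\lambda^2\ell^ah$. This includes the censored outcome, on which $\xi=O(\lambda\ell^ah)$. For a draw given $T=\vartheta$, the divergence is at most

$$C\lambda^2\int|\rho(\vartheta-t,z)|\,dz.$$

By (17), the average of this bound over $t\in J$ is at most $C\lambda^2\ell^ah$, whatever $\vartheta$ is.

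By the chain rule, the divergence between the two complete records of requests and answers is the expected sum of these divergences under $g_c$. Under $g_c$ the law of the requests does not depend on $t$. Averaging shows that, for some $t\in J$, the total divergence is at most $CM\lambda^2\ell^ah$.

If two laws have divergence at most $K$, every test between them errs with probability at least $e^{-K}/4$ under one of them [17, Theorem 2.2]. Hence

$$R_M\ge c\lambda\ell^a\quad\text{whenever (19) holds and }M\lambda^2\ell^ah\le1 .$$

If $a>b$, fix a small $\ell$ and take $\lambda$ to be a small multiple of $M^{-1/2}$. This gives $R_M\ge cM^{-1/2}$.

If $a<b$, take

$$h=M^{-1/(2\beta+\gamma)},\qquad\lambda=c_1h^\beta\ell^{-a}=c_1h^{\beta-a/b}.$$

Condition (19) holds because $\beta\ge1>a/b$. Moreover $M\lambda^2\ell^ah=c_1^2Mh^{2\beta+\gamma}\le1$. Therefore $R_M\ge ch^\beta$, which proves all three lower bounds. ∎

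## 6. Examples

### 6.1. Iterated integrals of Brownian motion

The $(n-1)$ times integrated Brownian motion is the cascade with $dX_i=X_{i+1}\,dt$ for $i<n$ and $dX_n=dB$. The first case in which the BSZ equation loses the rate $M^{-1/2}$ is $n=4$. There $q(s)^2=s^7/252$, and for the hitting state $z=(0,\ell,-2,0)$,

$$\Phi(u(s,z))=\Phi\big(\sqrt{252}\,(\ell-s)\,s^{-5/2}\big).$$

This falls from nearly $1$ to nearly $0$ in a time of order $\ell^{5/2}$. States of this type have probability of order $\ell^2$. They contribute at least $c\ell^{2-5/2}$ to $\mathbb EW_t^2$, which is unbounded as $\ell\to0$.

### 6.2. Multi-compartment model

Place $n$ compartments in a row, with the trigger zone at one end and the input at the other:

$$dX_i=\Big(-\alpha X_i+\alpha_r\sum_{j:\,|j-i|=1}(X_j-X_i)\Big)dt+\mathbf 1_{\{i=n\}}(\mu\,dt+\sigma\,dB).$$

For $n=2$ this is the model of [11] treated in [2]. It is a cascade whenever $\alpha_r>0$, so the exponents do not depend on the physiological parameters.

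By Theorem 6, the number of samples needed for a worst case error $\varepsilon$ has order $\varepsilon^{-2-\gamma/\beta}$. The table lists $\gamma$. Its first row is the classical value for density estimation from samples alone.

| Compartments $n$ | 4 | 5 | 6 | 7 | 8 | 12 |
|---|---|---|---|---|---|---|
| Simulation alone | 1 | 1 | 1 | 1 | 1 | 1 |
| BSZ equation | 1/5 | 3/7 | 5/9 | 7/11 | 9/13 | 17/21 |
| Upcrossing equation | 0 | 0 | 0 | 0 | 1/11 | 9/19 |

Both kernels are explicit in terms of $\phi$ and $\Phi$, and (16) uses the same simulated passages for both. Passing to the upcrossing equation therefore requires no additional simulation.

## 7. Conclusion

For autonomous linear cascades we have found the minimax rate of methods that combine the equation of [2] with exact simulation. The rate $M^{-1/2}$ is attained with three components and is impossible from four on. Counting upcrossings extends it to seven components, and no fixed regular system extends it to eight. Both exponents in (1) tend to $1$, so the gain in rate over plain simulation vanishes as the cascade grows.

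Theorem 6(iii) does not cover weights that change with $M$, identities involving several crossing times, or systems containing a first kind combination, such as the BSZ and upcrossing equations taken together.
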